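# On Testing Generalized Instrumental Sets: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized instrumental sets identify several direct effects in a linear causal model simultaneously. Van der Zander and Liśkiewicz (2016) showed that it is NP-complete to decide whether a given set of nodes in an acyclic graph with directed and bidirected edges is such a set. We give a shorter proof by a reduction from three-dimensional matching, in which every instrument selects one triple through a path of four edges. As a complement, we use a reduction from 3-SAT to show that the problem stays NP-complete for graphs with exactly one bidirected edge.

## 1 Introduction

Linear structural equation models describe each variable as a linear function of its direct causes plus an error term (Bollen, 1989). The *identification problem* asks which coefficients of these functions are determined by the causal graph and the observed covariances. Instrumental variables are the classical tool for identifying one coefficient. Brito and Pearl (2002) extended them to *generalized instrumental sets*, which handle several coefficients together and allow a separate conditioning set for each instrument.

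Van der Zander and Liśkiewicz (2016) studied the complexity of this criterion. They gave polynomial time algorithms for restricted cases and proved, as their Theorem 6.1, that testing a given set is NP-complete in general. Theirs is the only earlier proof we know of. It adapts the reduction of Even et al. (1976) from 3-SAT to multi-commodity flow: one long path runs through a series of variable gadgets and competes for nodes with one path per clause. Later, Kumor et al. (2019) proved NP-completeness of a different problem, the search for instruments that share one conditioning set.

In this paper we prove Theorem 6.1 in full, without variable gadgets, clause gadgets or a distinguished long path. We take the elements and triples of a three-dimensional matching instance as nodes, and add only the outcome $Y$ and one *guard* per instrument. A guard keeps the path of its instrument away from a prescribed list of nodes. As a result, each admissible path is a single triple of the instance, and a valid system of paths is a perfect matching. From the literature we need only that three-dimensional matching, one of Karp's original problems, is NP-complete, and that $d$-separation can be tested in polynomial time.

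The pattern $Z \leftarrow D \leftrightarrow Y$ behind our guards is not new. Van der Zander and Liśkiewicz put such nodes $D$ on their clause paths to keep the long path off them, and they condition on these nodes and their parents. Kumor et al. use the collider opened at $D$ to make candidate instruments exclude each other. What we add is to place one such node per instrument outside all the paths and to let its parents encode the instance.

Section 2 fixes notation and Section 3 defines generalized instrumental sets. Section 4 contains the whole proof. Section 5, which that proof does not need, treats graphs with one bidirected edge.

## 2 Preliminaries

**Graphs and Paths.** As in van der Zander and Liśkiewicz (2016), a *DAG* may have directed edges ($U \to V$) and bidirected edges ($U \leftrightarrow V$), but no directed cycle. In a linear model they stand for direct effects and correlated errors, respectively. Parents, children, ancestors and descendants refer to directed edges only, and each node counts as its own ancestor and descendant. We write $Pa(V)$ for the set of parents of $V$.

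A *path* is a sequence of distinct nodes in which consecutive nodes are joined by edges of any type and direction. Its segment from $U$ to $V$ is written $\pi[U \sim V]$. An inner node is a *collider* if both of its edges on the path have an arrowhead at it. All other nodes of the path are non-colliders. A path without colliders is *unblocked*. Once an unblocked path follows a directed edge forwards, all its later edges must be directed forwards as well.

**$d$-Separation.** A set $\mathbf{W}$ *blocks* a path if it contains a non-collider of the path, or if some collider of the path has no descendant in $\mathbf{W}$. It *$d$-separates* two nodes if it blocks every path between them. This can be tested in polynomial time (Geiger et al., 1990), after replacing each bidirected edge by a new common parent of its ends.

**Three-Dimensional Matching.** An instance of 3DM consists of three disjoint sets $\mathbf{Z}, \mathbf{B}, \mathbf{X}$ of the same size $k$ and a set of triples $\mathbf{T} \subseteq \mathbf{Z} \times \mathbf{B} \times \mathbf{X}$. The question is whether $\mathbf{T}$ contains a *perfect matching*, that is, $k$ triples no two of which share an element. This problem is NP-complete (Karp, 1972) and is a standard starting point for reductions to packing problems (Garey and Johnson, 1979).

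## 3 Identification with Instrumental Sets

Let $Y$ be a node of a DAG $\mathcal{G}$, let $\mathbf{X}$ be a set of $k$ parents of $Y$, and let $\overline{\mathcal{G}}$ be $\mathcal{G}$ without the edges $X \to Y$, $X \in \mathbf{X}$.

**Definition 3.1** (Brito and Pearl, 2002; see van der Zander and Liśkiewicz, 2016, Def. 3.2)**.** *A set $\mathbf{Z}$ of $k$ nodes is a* generalized instrumental set *relative to $\mathbf{X}$ and $Y$ if there are orderings $Z_1, \ldots, Z_k$ of $\mathbf{Z}$ and $X_1, \ldots, X_k$ of $\mathbf{X}$, node sets $\mathbf{W}_1, \ldots, \mathbf{W}_k$ and paths $\pi_1, \ldots, \pi_k$ with the following properties.*

*(a) Each $\pi_i$ is an unblocked path from $Z_i$ to $Y$ whose last edge is $X_i \to Y$. No descendant of $Y$ lies in $\{Z_i\} \cup \mathbf{W}_i$.*

*(b) Each $\mathbf{W}_i$ $d$-separates $Z_i$ and $Y$ in $\overline{\mathcal{G}}$ and does not block $\pi_i$.*

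*(c) If $i < j$, then $Z_j$ is not on $\pi_i$, and at every node $V \neq Y$ shared by $\pi_i$ and $\pi_j$, both $\pi_i[V \sim X_i]$ and $\pi_j[Z_j \sim V]$ have an arrowhead.*

The exception $V \neq Y$ is implicit in the cited papers, since all the paths end in $Y$. Paths that share no other node always satisfy (c).

Brito and Pearl prove that such a set identifies the coefficients of the edges $X_i \to Y$ for almost all parameter values. We will use only the graphical definition.

## 4 Intractability Result

We call a node $D$ a *guard* of $Z$ if the graph contains $Z \leftarrow D \leftrightarrow Y$.

**Lemma 4.1.** *If $Z_i$, $\mathbf{W}_i$ and $\pi_i$ satisfy (a) and (b), and $D$ is a guard of $Z_i$, then $\pi_i$ contains neither $D$ nor a parent of $D$.*

*Proof.* The path $\pi_i$ has no collider and is not blocked by $\mathbf{W}_i$, so none of its nodes is in $\mathbf{W}_i$. Since $\mathbf{W}_i$ blocks $Z_i \leftarrow D \leftrightarrow Y$, it contains $D$. Hence $D$ is not on $\pi_i$.

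Suppose a parent $P$ of $D$ is on $\pi_i$. Then $P \neq Y$, because $Z_i$ is not a descendant of $Y$. So $\pi_i[Z_i \sim P]$ followed by $P \to D \leftrightarrow Y$ is a path in $\overline{\mathcal{G}}$. Its only collider is $D \in \mathbf{W}_i$, and its other nodes lie on $\pi_i$. Thus $\mathbf{W}_i$ does not block it, contrary to (b). $\square$

**Theorem 4.2** (van der Zander and Liśkiewicz, 2016, Theorem 6.1)**.** *It is NP-complete to decide, on input of a DAG $\mathcal{G}$ with directed and bidirected edges, a node $Y$ and node sets $\mathbf{X}$ and $\mathbf{Z}$, whether $\mathbf{Z}$ is a generalized instrumental set relative to $\mathbf{X}$ and $Y$.*

*Proof.* The orderings, sets and paths of Def. 3.1 form a certificate that can be checked in polynomial time, so the problem is in NP.

For hardness, let $\mathbf{T} \subseteq \mathbf{Z} \times \mathbf{B} \times \mathbf{X}$ be an instance of 3DM. The nodes of $\mathcal{G}$ are the elements of $\mathbf{Z} \cup \mathbf{B} \cup \mathbf{X}$, the triples in $\mathbf{T}$, a node $Y$, and a node $D_Z$ for each $Z \in \mathbf{Z}$. The edges are as follows (see Fig. 1):

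$$
\begin{array}{ll}
Z \leftarrow B \to T \to X & \text{for each } T = (Z,B,X) \in \mathbf{T},\\
X \to Y & \text{for each } X \in \mathbf{X},\\
Z \leftarrow D_Z \leftrightarrow Y & \text{for each } Z \in \mathbf{Z},\\
T \to D_Z & \text{for each } T \in \mathbf{T} \text{ and each } Z \in \mathbf{Z} \text{ not occurring in } T.
\end{array}
$$

```
B -----> T -----> X -----> Y
|        :                 ^
v        v                 |
Z <---- D_Z <--------------+
```

*Figure 1: A candidate path $Z \leftarrow B \to T \to X \to Y$ and the guard of $Z$. The dotted edge is present exactly when $Z$ does not occur in $T$.*

The graph is built in polynomial time. It is acyclic, as all directed edges go forwards in the order $\mathbf{B}$, $\mathbf{T}$, guards, $\mathbf{Z}$, $\mathbf{X}$, $Y$. We show that $\mathbf{T}$ contains a perfect matching if and only if $\mathbf{Z}$ is a generalized instrumental set relative to $\mathbf{X}$ and $Y$.

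"$\Leftarrow$": Take orderings, sets and paths as in Def. 3.1. By Lemma 4.1, $\pi_i$ avoids $D_{Z_i}$, so it starts with $Z_i \leftarrow B_i$ for some $B_i \in \mathbf{B}$. No edge has an arrowhead at $B_i$ and $\pi_i$ is unblocked, so the rest of $\pi_i$ is a directed path to $Y$. The guards and the nodes of $\mathbf{Z}$ are not ancestors of $Y$. Hence $\pi_i$ is

$$
Z_i \leftarrow B_i \to T_i \to X_i \to Y \tag{1}
$$

for a triple $T_i$ containing $B_i$ and $X_i$. By Lemma 4.1 again, $T_i$ is not a parent of $D_{Z_i}$, so $T_i = (Z_i, B_i, X_i)$.

The $Z_i$ are distinct by definition, and so are the $X_i$. The $B_i$ are distinct because (c) requires an arrowhead at a shared node. Thus $T_1, \ldots, T_k$ is a perfect matching.

"$\Rightarrow$": Let the triples $T_i = (Z_i, B_i, X_i)$, $1 \le i \le k$, form a perfect matching. Define $\pi_i$ by (1) and put

$$
\mathbf{W}_i = \{D_{Z_i}\} \cup Pa(D_{Z_i}).
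$$

The paths are unblocked and share only $Y$, which has no children. This gives (a) and (c). Since $Z_i$ occurs in $T_i$, the set $\mathbf{W}_i$ contains no node of $\pi_i$ and does not block it.

It remains to show that $\mathbf{W}_i$ blocks every path from $Y$ to $Z_i$ in $\overline{\mathcal{G}}$. For some $Z \in \mathbf{Z}$, such a path begins with

$$
Y \leftrightarrow D_Z \leftarrow T \quad (T \in \mathbf{T}) \qquad \text{or} \qquad Y \leftrightarrow D_Z \to Z .
$$

- If $Z = Z_i$, then $T$ in the first case, and $D_Z$ in the second, is a non-collider in $\mathbf{W}_i$.
- If $Z \neq Z_i$, then $D_Z$ is a collider in the first case. In the second case $Z$ is a collider, since the path continues and all edges at $Z$ point into $Z$. The descendants of either collider lie in $\{D_Z, Z\}$, which is disjoint from $\mathbf{W}_i$.

So the path is blocked, and (b) holds. $\square$

## 5 Intractability with One Bidirected Edge

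Lemma 4.1 also gives a short reduction directly from 3-SAT, which is NP-complete (Karp, 1972). Like van der Zander and Liśkiewicz, we use here the idea of Even et al. (1976) that a variable occupies all occurrences of its false literal. One guard is then enough.

**Theorem 5.1.** *The problem of Theorem 4.2 is NP-complete for DAGs with exactly one bidirected edge.*

*Proof.* Membership in NP is as before. Given a 3-CNF formula, create nodes $Y$ and $D$, nodes $R_v, Z_v, X_v$ for each variable $v$, nodes $Z_c, X_c$ for each clause $c$, and a node $O_{\ell,c}$ for each literal $\ell$ of each clause $c$. Let $\mathbf{Z}$ consist of all $Z_v$ and $Z_c$, and let $\mathbf{X}$ consist of all $X_v$ and $X_c$. Add the following edges:

- $D \leftrightarrow Y$, and $X \to Y$ for each $X \in \mathbf{X}$;
- $D \to Z_v \leftarrow R_v$ for each variable $v$;
- $Z_c \to O_{\ell,c} \to X_c \to D$ for each literal $\ell$ of each clause $c$;
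- for each variable $v$ and each $\ell \in \{v, \overline{v}\}$, a directed path $p_\ell$ from $R_v$ to $X_v$ whose inner nodes are all the nodes $O_{\ell,c}$, in any order.

The graph is acyclic and is built in polynomial time. We show that the formula is satisfiable if and only if $\mathbf{Z}$ is a generalized instrumental set relative to $\mathbf{X}$ and $Y$.

"$\Leftarrow$": By Lemma 4.1, the path of $Z_v$ avoids $D$ and all $X_c$. It therefore starts with $Z_v \leftarrow R_v$, is directed from there on, and follows $p_\ell$ for some $\ell \in \{v, \overline{v}\}$. Give $v$ the value that makes this literal false.

For a clause $c$, the path ending in $X_c \to Y$ must start at some $Z_{c'}$, where $c'$ is a clause. No edge has an arrowhead at $Z_{c'}$, so this path is directed and enters $X_c$ from a node $O_{\ell,c}$. If $\ell$ were false, this node would also lie on the path of some $Z_v$. Both paths would leave it along an outgoing edge, which violates (c) in either order. So $c$ contains a true literal.

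"$\Rightarrow$": Fix a satisfying assignment. For $Z_v$, take the path made of $Z_v \leftarrow R_v$, $p_\ell$ and $X_v \to Y$, where $\ell$ is the false literal of $v$, together with the set $\{D\} \cup Pa(D)$. For $Z_c$, take $Z_c \to O_{\ell,c} \to X_c \to Y$, where $\ell$ is a true literal of $c$, together with the empty set. These paths are unblocked, avoid their sets and share only $Y$, which has no children. So only $d$-separation is left to check.

In $\overline{\mathcal{G}}$, a path from $Y$ to a node of $\mathbf{Z}$ begins with $Y \leftrightarrow D \leftarrow X_c$ or $Y \leftrightarrow D \to Z_v$. The set $\{D\} \cup Pa(D)$ blocks it at $X_c$ or $D$, respectively. If the path ends at the instrument of a clause, it has a collider at $D$ or $Z_v$, respectively, and the empty set blocks it. $\square$

## 6 Conclusions and Future Work

With a separate conditioning set for each instrument, each path can be given its own list of forbidden nodes. With such lists, paths of four edges already express three-dimensional matching, which proves that testing generalized instrumental sets is NP-hard. With longer paths, a single bidirected edge suffices.

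Both reductions concern a given set $\mathbf{Z}$. They do not determine the complexity of deciding whether some generalized instrumental set exists for given $\mathbf{X}$ and $Y$, a question left open by van der Zander and Liśkiewicz (2016) and by Kumor et al. (2019).
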